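# Anti-Malware Sandbox Games Beyond Half Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sandbox game of Sikdar et al., anti-malware (AM) commits to a distribution of sandbox environments, and malware (M) then decides where to attack. Optimal strategies were known when the defended fraction $D$ of machines is at most $\frac12$ or equals $1$. We study the range in between. An explicit naïve strategy, one that ignores the host machine, loses at most $(2D-1)/(4D)$, and no better guarantee in terms of $D$ is possible. If AM may use the host's type and coverage is *balanced*, for example if every type is at least half defended, we find the exact optimum in polynomial time. In contrast, the exact optimum of a naïve AM is NP-hard to compute for every fixed rational $D\in(\frac12,1)$. We give an additive approximation scheme for that problem.

## 1 Introduction

Anti-malware (AM) often runs a suspicious program in a *sandbox* before admitting it to a real machine. Malware (M) reacts by inspecting its environment and hiding when it suspects a test. Sikdar et al. [1] modeled this interaction as a game in which AM commits first. They found optimal strategies when AM defends all machines and when it defends at most half of them.

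They call the remaining settings *hard*. For these, their general method solves exponentially many nonconvex programs, and their support for simple strategies is experimental. This leaves a question:

*What can AM achieve, and at what computational cost, when it defends most machines but not all?*

### 1.1 Our Contributions

Let $D>\frac12$ be the defended fraction. AM's *loss* is the fraction of all machines that are defended and still successfully attacked.

- **A tight guarantee for every $D$ (Theorem 1).** The naïve strategy BLEND loses at most $(2D-1)/(4D)$ against every best response. When all types are equally covered, no strategy does better. At the two ends of the range, BLEND becomes the strategies of Theorems 1 and 3 of [1].
- **An exact solution under balanced coverage (Theorem 2).** We give a closed-form lower bound on the loss. A sophisticated AM, which may use the host's type, attains it if and only if coverage is balanced. In that case a maximum flow gives an optimal strategy.
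- **Hardness (Theorem 3).** Computing the optimal naïve loss is NP-hard for every fixed rational $D\in(\frac12,1)$. Unless P = NP, the values of $D$ solved in [1] are therefore the only rational ones at which this problem is tractable.
- **An approximation scheme (Theorem 4).** In every setting, a naïve strategy within $\varepsilon$ of the naïve optimum can be found in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size. The analogous guarantee holds for a sophisticated AM that may add decoy machines of total mass at most $\varepsilon$.

## 2 Related Work

**Sandbox games.** The closest work is [1], and we know of no later improvement of its theorems. It shows that the optimal loss is $0$ for $D\le\frac12$ and $\frac14$ for $D=1$. It also discusses the case of a single defended type. MacQueen et al. [2] study a different commitment problem, in which the defender randomizes over detection tools.

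**Imperfect recall.** M resembles the absent-minded driver [3], since it uses one rule both in the sandbox and on the real machine. Decision problems of this kind are hard in general [4], and they also model the testing of AI agents [5, 6]. The general hardness results do not cover the special payoffs of the sandbox game.

**Techniques.** Our balance condition is a weighted form of the conditions for tournament scores [7], graph orientations [8] and two-bidder reduced-form auctions [9]. The flow argument behind it is classical. Lemma 3 adapts the idea of mixing an approximately incentive compatible contract with a linear one [10, Proposition A.4]. Bundling small items is standard in approximation schemes for scheduling [11].

## 3 The Sandbox Game Model

**Settings.** There are finitely many machine types. Type $i$ has mass $e_i>0$, with $\sum_i e_i=1$. Of this mass, $d_i$ is defended and $u_i=e_i-d_i$ is undefended. Put $D=\sum_i d_i$ and $U=\sum_i u_i$. The *coverage* of type $i$ is $c_i=d_i/e_i$, and coverage is *uniform* if all $c_i$ equal $D$. We write $e(I)=\sum_{i\in I}e_i$, and similarly for other vectors. Environments of mass zero can be omitted: M hides in them at no cost, so emulating one amounts to using no sandbox.

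**Strategies.** AM chooses a nonnegative matrix $\pi$ with row sums at most $1$. The entry $\pi_{ij}$ is the probability of a type $j$ sandbox on a defended type $i$ machine. A *sophisticated* AM may use any such matrix. A *naïve* AM must use equal rows, and we then treat $\pi$ as a vector. M chooses an attack probability $\rho_i\in[0,1]$ for each environment.

**Utilities.** Let $Q_{ij}=d_i\pi_{ij}$. As in [1, Section 6], AM's utility is $D-L$ and M's utility is $F$, where
$$L(\pi,\rho)=d\cdot\rho-\rho^\top Q\rho,\qquad F(\pi,\rho)=u\cdot\rho+L(\pi,\rho)=e\cdot\rho-\rho^\top Q\rho .$$

**Solution concept.** An AM-optimal subgame perfect equilibrium (SPNE) minimizes $L(\pi,\rho)$ over pairs in which $\rho$ maximizes $F(\pi,\cdot)$. The minimum exists by compactness. We denote it by $L_{\rm nv}$ for a naïve AM and by $L_{\rm so}$ for a sophisticated AM, so $L_{\rm so}\le L_{\rm nv}$.

**Natural strategies.** EXISTENCE is the naïve strategy $e$, and UNDEFENDED is $u/U$ [1]. We introduce
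$$\text{BLEND}:\qquad \pi=\frac{u}{D}+\frac{2D-1}{D^2}\,d .$$
For $D\ge\frac12$ this is a probability vector. It equals UNDEFENDED at $D=\frac12$ and EXISTENCE at $D=1$.

**The coverage curve.** For $y\in[0,1]$, let $f(y)$ be the least value of $d\cdot\rho$ over strategies of M with $e\cdot\rho=y$. A minimizer, which we call *greedy*, attacks types in increasing order of coverage. Thus $f$ is convex, has slopes in $[0,1]$, and satisfies $f(0)=0$ and $f(1)=D$.

From now on $D>\frac12$, and
$$y_0=\frac1{2D},\qquad \Lambda=f(y_0)-\frac1{4D}.$$

## 4 SPNE When AM Defends More Than Half of the Machines

We begin with a limit on what any AM can achieve. In particular, full protection is impossible once $D>\frac12$.

**Lemma 1.** *If $\rho$ is a best response to any strategy $\pi$, then*
$$F(\pi,\rho)\ge\frac1{4D}\qquad\text{and}\qquad L(\pi,\rho)\ge\Lambda\ge\frac{(2D-1)^2}{4D}.$$
*If $L(\pi,\rho)=\Lambda$, then $F(\pi,\rho)=1/(4D)$.*

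*Proof.* The constant strategy $y_0\mathbf 1$ earns at least $y_0-Dy_0^2=1/(4D)$. Since $f(y)-y$ is nonincreasing,
$$f(y_0)\ge D-1+y_0. \tag{1}$$
This gives $\Lambda\ge(2D-1)^2/(4D)>0$.

Let $y=e\cdot\rho$. If $y\le y_0$, then
$$L=F+d\cdot\rho-y\ge F+f(y_0)-y_0\ge\Lambda,$$
and equality forces $F=1/(4D)$.

Suppose $y>y_0$. The function $s\mapsto F(\pi,s\rho)$ on $[0,1]$ is maximized at $s=1$, so $\rho^\top Q\rho\le y/2$. Since $f(y)/y$ is nondecreasing, $L\ge f(y)-y/2\ge(y/y_0)\Lambda>\Lambda$. ∎

**Theorem 1.** *Let $\frac12<D\le1$. Against every best response, BLEND loses at most $(2D-1)/(4D)$. The inequality is strict unless coverage is uniform. Under uniform coverage,*
$$L_{\rm nv}=L_{\rm so}=\frac{2D-1}{4D}.$$

*Proof.* Put $b=(2D-1)/D\in(0,1]$, so that $\pi=(u+bd)/D$. Describe M by its hiding probabilities $h=\mathbf 1-\rho$, and let $T=d\cdot h$ and $\zeta=u\cdot h$. Then M evades the sandbox with probability $q=\pi\cdot h=(\zeta+bT)/D$. Hence
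$$L=(D-T)q,\qquad F=U-\zeta+L=U+T(b-q).$$

Let $h$ be a best response. Since $F\ge1/(4D)>U$, we have $T>0$, and so $q>0$. We compare $h$ with two kinds of deviation.

First, hiding according to $sh$ earns $U+sbT-s^2Tq$. On $[0,1]$ this is maximized at $s=1$, so $q\le b/2\le\frac12$.

Second, the constant hiding vector $(T/D)\mathbf 1$ has the same value of $T$ and has evasion probability $T/D$. For fixed $T>0$, the payoff decreases in $q$, so $q\le T/D$. Therefore
$$L=(D-T)q\le Dq(1-q)\le D\cdot\frac b2\Big(1-\frac b2\Big)=\frac{2D-1}{4D}.$$

Suppose coverage is not uniform, so that $u$ is not a multiple of $d$. Since $0<T\le Dq/b\le D/2$, the vector $(T/D)\mathbf 1$ is interior to the cube. It can be perturbed to lower $\zeta$ while keeping $T$ fixed. Thus $q<T/D$, and the first inequality above is strict.

Under uniform coverage $f(y)=Dy$, so $\Lambda=(2D-1)/(4D)$. Lemma 1 gives the matching lower bound. ∎

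## 5 SPNE When Coverage Is Balanced

We call a setting *balanced* if
$$d(I)\ge D\,e(I)^2\qquad\text{for every set } I \text{ of types.}$$
In such a setting, AM can make M's payoff depend only on M's overall attack rate.

**Theorem 2.** *Let $\frac12<D\le1$. Then*
$$L_{\rm so}=f\Big(\frac1{2D}\Big)-\frac1{4D}$$
*if and only if the setting is balanced. In polynomial time one can test balance and, if it holds, compute an AM-optimal sophisticated SPNE.*

*If $\max_i c_i-\min_i c_i\le D$, in particular if every type is at least half defended, then the setting is balanced and an optimal strategy is*
$$\pi_{ij}=\frac{e_j\,(D+c_i-c_j)}{c_i}. \tag{2}$$

*Proof.* Build a network with a node for each type and a node for each unordered pair $\{i,j\}$, allowing $i=j$.

- The source has an arc to $\{i,j\}$ of capacity $2De_ie_j$ if $i\ne j$, and $De_i^2$ if $i=j$. These capacities sum to $D$.
- Each pair has arcs of infinite capacity to its members.
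- Type $i$ has an arc of capacity $d_i$ to the sink.

The cheapest cut whose source side contains exactly the types in $I$ has capacity $d(I)+D-De(I)^2$. So a flow of value $D$ exists exactly when the setting is balanced.

Given such a flow, let $Q_{ij}$ be the flow from $\{i,j\}$ to $i$. Then
$$Q\ge0,\qquad \sum_jQ_{ij}=d_i,\qquad Q_{ij}+Q_{ji}=2De_ie_j. \tag{3}$$
Balance implies $d_i>0$, so $\pi_{ij}=Q_{ij}/d_i$ is a strategy. Against it, $F=y-Dy^2$, where $y=e\cdot\rho$. The best responses are exactly those with $y=y_0$, and each has loss $d\cdot\rho-1/(4D)$. The greedy one has loss $\Lambda$, which is optimal by Lemma 1.

Conversely, suppose an SPNE has loss $\Lambda$. By Lemma 1, M's best payoff is $1/(4D)$, so the interior point $y_0\mathbf 1$ is a best response. A local maximum of a quadratic function is a global maximum on the whole space. Evaluating $F$ at $(y_0/e(I))\mathbf 1_I$, for nonempty $I$, gives
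$$y_0-\frac{y_0^2}{e(I)^2}\sum_{i,j\in I}Q_{ij}\le\frac{y_0}2 .$$
Hence $d(I)\ge\sum_{i,j\in I}Q_{ij}\ge De(I)^2$.

Finally, if coverages differ by at most $D$, then $Q_{ij}=e_ie_j(D+c_i-c_j)$ satisfies (3). This implies balance and yields (2). ∎

The bound $(2D-1)^2/(4D)$ in Lemma 1 is attained for every $D\in(\frac12,1)$. Take $e=(1-y_0,\,y_0)$ and $d=(1-y_0,\,D-1+y_0)$. This setting is balanced because $d_1=e_1$ and $d_2\ge1/(4D)$, and it gives equality in (1). So both bounds in
$$\frac{(2D-1)^2}{4D}\le L_{\rm so}\le\frac{2D-1}{4D}$$
are best possible.

**Example 1.** Let $e=(\frac12,\frac12)$ and $d=(\frac12,\frac14)$, so $D=\frac34$. Strategy (2) has rows $(\frac38,\frac58)$ and $(\frac14,\frac34)$.

| AM strategy | M's response | Loss |
|---|---|---|
| EXISTENCE | $(1/4,\,1)$ | $9/64$ |
| Emulate the host | $(1/2,\,1)$ | $1/8$ |
| BLEND | $(1/4,\,1)$ | $1/8$ |
| Strategy (2) | $(1/3,\,1)$ | $1/12$ |

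Emulating the host is optimal when $D=1$ [1], but here it loses 50% more than the optimum. ■

## 6 Analyzing M's Best Response

The next two sections use the following lemmas. The first collects optimality conditions against a naïve AM.

**Lemma 2.** *For naïve $\pi$ and any $\rho$, let $x=d\cdot\rho$, $q=1-\pi\cdot\rho$ and $\lambda=u+qd-x\pi$. Then $L=xq$. For any $\Delta$, with $\tau=d\cdot\Delta$,*
$$x\,[F(\pi,\rho+\Delta)-F(\pi,\rho)]=(x+\tau)\,\lambda\cdot\Delta-\tau\,(u+qd)\cdot\Delta. \tag{4}$$
*If $\rho$ is a best response and $\lambda^+=\sum_i\max(\lambda_i,0)$, then*
$$\lambda^+=2L-x+u\cdot\rho,\qquad \|\lambda\|_1\le2\lambda^+-U-qD+x,\qquad x\ge D/2. \tag{5}$$

*Proof.* Since $F=u\cdot\rho+xq$, the change in $F$ is $\lambda\cdot\Delta-\tau\,\pi\cdot\Delta$. Multiplying by $x$ and substituting $x\pi=u+qd-\lambda$ gives (4).

The vector $\lambda$ is the gradient of $F$. At a best response, $\lambda_i>0$ implies $\rho_i=1$, and $\lambda_i<0$ implies $\rho_i=0$. So $\lambda^+=\lambda\cdot\rho=2L-x+u\cdot\rho$. The second claim follows from $\|\lambda\|_1=2\lambda^+-\sum_i\lambda_i$ and $\sum_i\pi_i\le1$. These two claims give $0\le\|\lambda\|_1-\lambda^+\le q(2x-D)$, and $q>0$ by Lemma 1. ∎

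The second lemma turns one approximate best response into a guarantee against all exact ones.

**Lemma 3.** *Let $\delta\ge0$ and $0<\eta\le1$. Suppose that $\rho$ is within $\delta$ of maximizing $F(\pi,\cdot)$ and that $d\cdot\rho\ge D/2-\delta$. Let $\bar x=\max(d\cdot\rho,D/2)$, let $\sigma$ be the naïve strategy $d/(2\bar x)$, and put $\pi'=(1-\eta)\pi+\eta\sigma$. Then every best response $\xi$ to $\pi'$ satisfies*
$$L(\pi',\xi)\le L(\pi,\rho)+\eta+2\delta/\eta .$$

*Proof.* The entries of $\sigma$ sum to at most $1$. For every $\xi$,
$$L(\sigma,\xi)=\frac{\bar x}2-\frac{(d\cdot\xi-\bar x)^2}{2\bar x}.$$
Since $0\le\bar x-d\cdot\rho\le\min(\delta,\bar x)$, we get $L(\sigma,\xi)\le L(\sigma,\rho)+\delta$. Also $F(\pi',\cdot)=F(\pi,\cdot)-\eta L(\pi,\cdot)+\eta L(\sigma,\cdot)$. For a best response $\xi$, therefore,
$$0\le F(\pi',\xi)-F(\pi',\rho)\le\delta-\eta\,[L(\pi,\xi)-L(\pi,\rho)]+\eta\delta .$$
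Combine this with $L(\pi',\xi)\le L(\pi,\xi)+\eta$. ∎

**Impact.** Theorem 2 breaks M's ties in AM's favor, as the solution concept prescribes. Lemma 3 removes this dependence at arbitrarily small cost. By (1), the greedy response has $d\cdot\rho\ge D-1+y_0\ge D/2$. Taking $\delta=0$ gives, in every balanced setting, a strategy that loses at most $\Lambda+\eta$ against every best response.

## 7 Hardness of Computing an AM-optimal Naïve SPNE

We construct settings in which a naïve AM reaches a target loss only if M hides on a set of types with an exactly prescribed mass.

**Theorem 3.** *Fix a rational $D\in(\frac12,1)$. It is NP-hard to decide, for a rational setting with defended fraction $D$, whether $L_{\rm nv}$ is at most a given rational number. This holds even if coverage takes only two values, both above $\frac12$.*

*Proof.* Divide all masses by $D$. This divides $F$ and $L$ by $D$ and preserves best responses. The defended mass is now $1$ and the undefended mass is $\kappa=(1-D)/D\in(0,1)$. Lemma 2 applies with $(1,\kappa)$ in place of $(D,U)$.

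**Step 1: constants.** For a small rational $t>0$, define in order
$$x=\frac{1+\kappa-t}2,\quad T=1-x,\quad W=\frac{x(T-t)}{T-2t+t^2},\quad \mu=\frac{Wt^2}x,\quad \gamma=\frac{\mu+2Wt}T,$$
$$w=W-\gamma,\quad q=T-t-\mu,\quad r=w-q,\quad v=\kappa-r,\quad m=\frac v\gamma,$$
$$\beta=\frac{T-t}m,\quad X=x+t,\quad L^\circ=qx .$$
These satisfy
$$\kappa+q+\mu=x,\qquad wT+\mu=qx,\qquad vT=x(t+2\mu),\qquad 2L^\circ-(1-r)x+v=0. \tag{6}$$
The first identity follows from $x-\kappa=T-t$. For the second, $wT+\mu=W(T-2t)=x(T-t)-\mu x$. The first identity also gives $v=x-\mu-w$. Substituting this and using the second gives the last two.

Let $x_0=(1+\kappa)/2$ and $T_0=(1-\kappa)/2$. As $t\to0$,
$$x,X,W,w\to x_0,\qquad T,q\to T_0,\qquad r\to\kappa,\qquad v,\gamma\to0^+.$$
Since $\mu=O(t^2)$, we also have $m=x(t+2\mu)/(\mu+2Wt)\to\frac12$ and $\beta\to1-\kappa$.

Define
$$B(s)=L^\circ-X+v\beta+r(x+s)+\frac{L^\circ X(1-X)}{xs}.$$
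Uniformly on $[\frac12,x_0]$, the function $sB(s)$ tends to
$$\kappa s^2-x_0T_0(s-T_0)\ \ge\ \frac\kappa4-\frac{1-\kappa^2}4\,\kappa=\frac{\kappa^3}4 .$$
We can therefore fix a rational $t$, depending only on $D$, for which all the constants are positive and
$$r+\gamma<1,\qquad \beta<1,\qquad T<1-m,\qquad B>0\text{ on }[\tfrac12,x_0].$$

**Step 2: the setting.** Type $0$ has $d_0=m$ and $u_0=rm+v$. The other types, called *items*, have $u_i=rd_i$ and total defended mass $1-m$. The two coverages are $1/(1+r+\gamma)$ and $1/(1+r)$, and both exceed $\frac12$. For every $\Delta$,
$$u\cdot\Delta=r\,d\cdot\Delta+v\Delta_0 .$$
We claim that $L_{\rm nv}\le L^\circ$ if and only if some set $H$ of items has $d(H)=T$.

**Step 3: such a set gives an equilibrium.** Let $\rho$ be $0$ on $H$ and $1$ elsewhere, and let
$$\pi_i=\frac{u_i+qd_i+(\mu/T)\,d_i\,\mathbf 1_H(i)}x .$$
By (6), $\pi$ sums to $1$ and $\pi(H)=q$. Thus $d\cdot\rho=x$, $1-\pi\cdot\rho=q$, and the loss is $L^\circ$.

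Consider a feasible deviation $\Delta$. Put $\tau=d\cdot\Delta$ and $\alpha=\sum_{i\in H}d_i\Delta_i/T\in[0,1]$. The right side of (4) is
$$-\mu\alpha(x+\tau)-w\tau^2-v\tau\Delta_0 .$$
Here $\Delta_0\le0$ and $x+\tau\ge0$. If $\tau\le0$, every term is nonpositive. If $\tau>0$, we use $\tau\le\alpha T+m\Delta_0$, which gives $-v\Delta_0\le\gamma(\alpha T-\tau)$. The expression is then at most
$$\alpha\,[(\gamma T-\mu)\tau-\mu x]-W\tau^2=W\,[\alpha(2t\tau-t^2)-\tau^2]\le W(\alpha-1)\tau^2\le0 .$$
So $\rho$ is a best response.

**Step 4: an equilibrium gives such a set.** Let $\rho$ be a best response to a naïve $\pi$, with loss $\hat L\le L^\circ$. Put $\hat x=d\cdot\rho$ and $\hat q=\hat L/\hat x$, and let $\lambda$ be the gradient. By (5) and (6), $\hat x\ge\frac12$ and
$$0\le\lambda^+=2(\hat L-L^\circ)+(1-r)(x-\hat x)-v(1-\rho_0). \tag{7}$$
Hence $\hat x\le x$.

Let M deviate by attacking every item with probability $1$ and type $0$ with probability $1-\beta$. Then $\tau=X-\hat x$ and $\lambda\cdot\Delta\ge-\|\lambda\|_1$. This deviation is unprofitable, so (4) and (5) give
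$$\begin{aligned}0\le{}& X\Big[4\hat L-\frac{\hat L}{\hat x}+(2r-1)\hat x+2v\rho_0-\kappa\Big]\\&+\Big(r+\frac{\hat L}{\hat x}\Big)(X-\hat x)^2+v(X-\hat x)(1-\beta-\rho_0).\end{aligned}$$
The coefficient of $\hat L$ is positive because $\hat x\ge\frac12$. The coefficient of $\rho_0$ is $v(X+\hat x)>0$. So the inequality remains true when $\hat L$ is replaced by $L^\circ$ and $\rho_0$ by $1$. Call the resulting right side $\psi(\hat x)$. Expanding gives
$$\psi(s)=\text{const}+(L^\circ-X+v\beta)s+rs^2-\frac{L^\circ X(1-X)}s,$$
and hence $\psi(x)-\psi(s)=(x-s)B(s)$.

At $s=x$ the square bracket equals $\mu$, by (6). Using $v\beta=\gamma(T-t)$,
$$\psi(x)=\mu(x+t)+wt^2-\gamma t(T-t)=\mu x+Wt^2-t(\gamma T-\mu)=0 .$$
Since $\psi(\hat x)\ge0$, $\hat x\le x$ and $B(\hat x)>0$, we obtain $\hat x=x$. Now (7) forces $\rho_0=1$ and $\lambda^+=0$, so $\lambda_0=0$.

Suppose an item $i$ has $0<\rho_i<1$. Then $\lambda_i=0$. For small $\eta>0$, take $\Delta_0=-\eta$ and $\Delta_i=(m\eta+\eta^2)/d_i$, with all other entries zero. This deviation is feasible and has $\tau=\eta^2$. The right side of (4) is $v\eta^3-(r+\hat q)\eta^4>0$, a contradiction. So $\rho$ is $0$–$1$ valued, and the items on which M hides have defended mass $1-x=T$.

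**Step 5: the reduction.** PARTITION asks whether positive integers $a_1,\dots,a_N$ with sum $2S$ have a subset with sum $S$. It is NP-complete [12]. Put $R=1-m-T>0$. Fix a positive rational $\omega<\min(T,R)/2$, requiring also $\omega<|T-R|$ if $T\ne R$.

Create $N$ small items of defended masses $\omega a_j/S$, and two large items of defended masses $T-\omega$ and $R-\omega$. The total is $1-m$. A set of mass $T$ must contain exactly one large item, and this can be the second one only if $R=T$. Its small items must then have mass $\omega$. So such a set exists exactly when the PARTITION instance is solvable. ∎

These settings are balanced. By Theorem 2, the sophisticated optimum is easy to compute on the same instances.

## 8 An Approximation Framework for AM-optimal SPNE

We now allow arbitrary coverage. The algorithm compresses the setting to a size that depends only on $\varepsilon$ and searches for an approximate equilibrium. It then restores exact incentives.

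**Theorem 4.** *Let $\frac12<D\le1$ and $0<\varepsilon<1$. For every rational setting, each of the following can be computed in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.*

1. *A naïve strategy that loses at most $L_{\rm nv}+\varepsilon$ against every best response.*
2. *A sophisticated strategy that loses at most $L_{\rm so}+\varepsilon$ against every best response, provided that undefended decoys of mass $\varepsilon u_i$ are added to each type $i$. Here M values decoys as real machines, and $L_{\rm so}$ and all masses refer to the original setting.*

*Proof.* Let $k=\lceil112/\varepsilon^2\rceil$, $\delta=1/k$, $G=\{0,\delta,\dots,1\}$, $K=(k+1)^2$ and $\theta=\delta/K$.

**Step 1: candidates.** The *class* $a_i\in G$ of type $i$ is $c_i$ rounded down. Each type with $e_i\ge\theta$ forms its own bundle. Within each class, group the remaining *small* types greedily into bundles of mass below $2\theta$, all but at most one of mass at least $\theta$. There are at most $1/\theta+k+1$ bundles.

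A *candidate* consists of a *level* in $G$ for each bundle and a nonnegative matrix $P$ indexed by $G^2$. The entries of $P$ are multiples of $\theta$ and its row sums are at most $1$. In the naïve case its rows are equal.

If the bundle of type $i$ has level $b_i$, place $i$ in the *cell* $\ell(i)=(a_i,b_i)$. Let $E_\ell$ be the mass of cell $\ell$. The candidate defines the strategies
$$\rho_i=b_i,\qquad \pi_{ij}=P_{\ell(i)\ell(j)}\,\frac{e_j}{E_{\ell(j)}},$$
and the compressed payoff
$$\Phi(y)=\sum_{\ell=(a,b)}E_\ell\,y_\ell\,\big(1-a\,(Py)_\ell\big),\qquad y\in[0,1]^K .$$

For a strategy $\xi$ of M, let $\bar\xi_\ell$ be its $e$-weighted average on cell $\ell$, or $0$ if the cell is empty. Then $(\pi\xi)_i=(P\bar\xi)_{\ell(i)}$. Since $F(\pi,\xi)=\sum_ie_i\xi_i(1-c_i(\pi\xi)_i)$,
$$\Phi(\bar\xi)-\delta\le F(\pi,\xi)\le\Phi(\bar\xi). \tag{8}$$

Call the candidate *admissible* if
$$F(\pi,\rho)\ge\max_{y\in G^K}\Phi(y)-10\delta$$
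and, in the naïve case, $d\cdot\rho\ge D/2-4\delta$. The function $\Phi$ is $2$-Lipschitz in the maximum norm. By (8), the strategy $\rho$ of an admissible candidate is within $12\delta$ of maximizing $F(\pi,\cdot)$.

The algorithm selects an admissible candidate of least loss. The numbers of candidates and of grid points are $2^{\mathrm{poly}(k)}$, which gives the running time.

**Step 2: a good candidate exists.** Let $(\pi^*,\rho^*)$ be an AM-optimal SPNE for the relevant strategy space, with loss $L^*$ and M's payoff $V$. Place type $i$ in the cell $\ell^*(i)=(a_i,b_i^*)$, where $b_i^*$ is $\rho_i^*$ rounded down to $G$. Let $E^*$ be the cell masses, and put
$$P^*_{\ell\ell'}=\sum_{i:\,\ell^*(i)=\ell}\frac{e_i}{E^*_\ell}\sum_{j:\,\ell^*(j)=\ell'}\pi^*_{ij}.$$
For an empty cell, copy the row of a nonempty one. The rows of $P^*$ are equal if $\pi^*$ is naïve.

Define $\Phi^*$ from $(E^*,P^*)$ as above. For any $y$, the strategy $\xi_i=y_{\ell^*(i)}$ satisfies
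$$F(\pi^*,\xi)\le\Phi^*(y)\le F(\pi^*,\xi)+\delta .$$
Let $y^\circ_{(a,b)}=b$. Since $F(\pi^*,\cdot)$ is also $2$-Lipschitz, we have $\Phi^*\le V+\delta$ everywhere and $\Phi^*(y^\circ)\ge V-2\delta$.

Round the entries of $P^*$ down to multiples of $\theta$ to obtain $P$. Each row changes by at most $\delta$ in the $1$-norm.

Give each type with $e_i\ge\theta$ the level $b_i^*$. In each class, lay the bundles of small types end to end on an interval. Cut this interval into half-open pieces, one per level $b$, whose lengths are the masses of the small types in the class with $b_i^*=b$. Give each bundle the level of the piece containing its left endpoint. Each cell's mass changes by at most $2\theta$, so $\|E-E^*\|_1\le2\delta$.

For this candidate, $|\Phi-\Phi^*|\le3\delta$ everywhere. The vector $\bar\rho$ agrees with $y^\circ$ on nonempty cells and is zero on the others, so $\Phi(\bar\rho)\ge\Phi(y^\circ)$. By (8),
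$$\max\Phi\le V+4\delta,\qquad V-6\delta\le F(\pi,\rho)\le V+4\delta .$$
Moreover,
$$d\cdot\rho\ge\sum_{a,b}E_{(a,b)}\,ab\ge\sum_{a,b}E^*_{(a,b)}\,ab-2\delta\ge d\cdot\rho^*-4\delta,$$
$$u\cdot\rho\ge\sum_{a,b}E_{(a,b)}(1-a)b-\delta\ge\sum_{a,b}E^*_{(a,b)}(1-a)b-3\delta\ge u\cdot\rho^*-4\delta .$$
In the naïve case, $d\cdot\rho^*\ge D/2$ by Lemma 2. The candidate is therefore admissible, and its loss $F(\pi,\rho)-u\cdot\rho$ is at most $L^*+8\delta$.

**Step 3: exact best responses.** Let $(\pi,\rho)$ come from the selected candidate, so that $L(\pi,\rho)\le L^*+8\delta$.

For part 1, apply Lemma 3 with error $12\delta$ and $\eta=\varepsilon/2$. The resulting strategy is naïve. Against every best response it loses at most
$$L^*+8\delta+\varepsilon/2+48\delta/\varepsilon\le L^*+\varepsilon .$$

For part 2, output $\pi$. With the decoys, M maximizes
$$F(\pi,\xi)+\varepsilon\,u\cdot\xi=(1+\varepsilon)F(\pi,\xi)-\varepsilon L(\pi,\xi).$$
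Comparing a maximizer $\xi$ with $\rho$ gives $\varepsilon\,[L(\pi,\xi)-L(\pi,\rho)]\le24\delta$. Hence $L(\pi,\xi)\le L^*+8\delta+24\delta/\varepsilon\le L^*+\varepsilon$. ∎

## 9 Guidelines for AM

The table summarizes our results for $\frac12<D<1$.

| Coverage | AM | Strategy | Loss |
|---|---|---|---|
| Any | Naïve | BLEND | At most $(2D-1)/(4D)$ |
| Uniform | Either | BLEND | $(2D-1)/(4D)$, optimal |
| Rates differ by at most $D$ | Sophisticated | Formula (2) | $\Lambda$, optimal |
| Balanced | Sophisticated | Maximum flow | $\Lambda$, optimal |
| Any | Naïve | Theorem 4(1) | At most $L_{\rm nv}+\varepsilon$ |
| Any, with decoys | Sophisticated | Theorem 4(2) | At most $L_{\rm so}+\varepsilon$ |

## 10 Conclusions and Future Work

We determined the best guarantee available to AM at every defended fraction above one half, and we solved the sophisticated game exactly under balanced coverage. For a naïve AM, the exact optimum is NP-hard to compute at every rational $D\in(\frac12,1)$, but it can be approximated within any fixed additive error in polynomial time.

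Two questions remain open. Our reduction shows only weak NP-hardness, and our scheme is impractical for small $\varepsilon$, so a running time polynomial in $1/\varepsilon$ would be valuable. We also leave open the exact complexity of the sophisticated game in unbalanced settings, and whether Theorem 4(2) holds there without decoys.
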